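\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{alg}[thm]{Algorithm}
\newtheorem{example}[thm]{Example}
\newtheorem{rem}[thm]{Remark}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\cR}{\mathcal R}
\newcommand{\ett}{\mathbf 1}
\newcommand{\loga}{\log_{1/\alpha}}

\title{\bf Leader election on a unidirectional ring with\\ optimal mean cost and $O(n\log n)$ worst case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $n$ players with distinct numbers sit on an asynchronous unidirectional ring of unknown size. Finding the largest number takes at least $nH_n$ messages on average over the arrangements, where $H_n$ is the harmonic number. The Chang--Roberts algorithm attains this bound, but its worst case is quadratic. We show that a deterministic comparison algorithm, a variant of one by Higham and Przytycka, sends \emph{exactly} $nH_n$ messages on average, for every $n$, and never more than $1.441\,n\log_2n+n$.

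The combinatorial structure behind this identity also lets us analyse the MinMax election, in which the players keep their numbers from round to round. For a uniformly random arrangement, we prove a limit theorem for $X_n-\loga n$, periodic in $\loga n$, where $X_n$ is the number of rounds. The constant $\alpha$ comes from a fixed point of a nonlinear integral operator, and $2.15<1/\alpha<2.37$.
\end{abstract}

\section{An election algorithm with optimal mean}\label{S1}

There are $n$ players on a ring, holding distinct real numbers, and none of them knows $n$. A player can send messages only to her clockwise neighbour. The messages on a link arrive in the order in which they were sent, after arbitrary finite delays. All players take part. The cost of an election is the number of messages, not counting a final announcement of the result. Means are taken over all arrangements of $n$ given numbers.

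Pachl, Korach and Rotem \cite{PKR} proved that, in this model, every algorithm by which some player learns the largest number has mean cost at least $nH_n$, where $H_n=\sum_{m=1}^n1/m$. The algorithm of Chang and Roberts \cite{CR} has exactly this mean, but it may send $n(n+1)/2$ messages. The algorithms in \cite{Pe,DKR,HP} were designed instead for the worst case, where they send $O(n\log n)$ messages. We show that one algorithm has both properties.

Write $b<_ka$ for $b<a$ if $k$ is odd, and for $b>a$ if $k$ is even. A \emph{rank} is a pair $(k,a)$ consisting of a \emph{level} $k\ge1$ and a number $a$. We order the ranks by
\[
(j,b)\prec(k,a)\iff j<k,\ \text{ or } j=k \text{ and } b<_ka ,
\]
and put the auxiliary pairs $(0,a)$ below all ranks. The ranks strictly between $(k-1,a)$ and $(k,a)$ form the \emph{class}
\begin{equation}\label{class}
K_k(a)=\bigl\{(j,b):\ j\in\{k-1,k\},\ j\ge1,\ b<_ka\bigr\}.
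\end{equation}

Each player launches a \emph{token}, which keeps her number but may change its level. A message is the current rank of a token.

\begin{alg}\label{A}
A player first sends her own number at level 1. She then treats the arriving messages in order. Let $(k,a)$ arrive, and let $s$ be the last message she has sent. If $a$ is her own number, she removes the token and becomes the leader. Otherwise:
\begin{enumerate}
\item[(i)] if $s\succ(k,a)$, she \emph{discards} the token;
\item[(ii)] if $s\in K_k(a)$, she \emph{promotes} it and sends $(k+1,a)$;
\item[(iii)] if $s\prec(k-1,a)$, she sends $(k,a)$.
\end{enumerate}
\end{alg}

\begin{thm}\label{T1}
For every $n\ge1$, every arrangement and all delays, Algorithm~\ref{A} elects exactly one leader. The number $M_n$ of messages depends only on the arrangement, and, with $\gamma=(1+\sqrt5)/2$,
\begin{equation}
\E M_n=nH_n,\qquad M_n\le n(1+\log_\gamma n).
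\end{equation}
\end{thm}

The leader need not hold the largest number. But if each token also carries the largest number it has passed, then she learns this number without any extra message. The mean in Theorem~\ref{T1} is thus optimal, in the sense of \cite{PKR}, for every $n$.

In Section~\ref{S4} we show that the levels correspond to the rounds of an elimination game, and we prove a limit theorem for the number of rounds (Theorem~\ref{T2}).

We need some notation. A \emph{word} is a finite sequence of distinct numbers, and a \emph{factor} is a block of consecutive letters. Given a nonempty word $w$, run the algorithm on a path of players holding its letters, with an outgoing link at the last player. We call $w$ \emph{live} if the first player's token is sent on this last link, and we then write $r(w)$ for its rank there. For any nonempty $w$, let $\rho(w)$ be the last message on the last link.

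On a path or a ring, the tokens pass each link in order of increasing distance from their origins; this follows by induction on the distance. Hence a token is influenced only by tokens with nearer origins, and the delays are irrelevant. On the ring, a token travels at least $m$ links, where $m\le n$, if and only if the cyclic factor of length $m$ starting at its origin is live. The rules also give the following.
\begin{enumerate}
\item[(P1)] Nonempty prefixes of a live word are live, and $r$ is nondecreasing along them.
\item[(P2)] If $(k,a)$ follows $s$ on a link, then $s\prec(k-1,a)$. In particular, the levels on a link are strictly increasing.
\item[(P3)] $\rho$ is nondecreasing along prefixes, since a token is discarded only by a player who has sent a higher rank. Thus $\rho(w)$ is the largest rank of a live factor of $w$. It is also the rank of the longest live suffix.
\end{enumerate}

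Rule (ii) looks at only one earlier message. The key fact is that it nevertheless detects a record.

\begin{lem}\label{Lrec}
If a player promotes $(k,a)$, then $c<_ka$ for every number $c$ that she has sent earlier. If $k\ge2$, her preceding message has level $k-1$.

Consequently, no token is sent ahead of a given token at two consecutive promotions of the latter.
\end{lem}

\begin{proof}
We use induction on $k$. Let $s=(j,b)\in K_k(a)$ be the preceding message, so that $b<_ka$. If $s$ is the player's own token, then $j=1$ and both claims hold. By (P2), this is always the case when $k=1$.

Otherwise the token of $b$ arrived before that of $a$, with a rank $s'\prec(k-1,a)$ by (P2). Since $s\succ(k-1,a)$, the player has promoted it, and $s'=(j-1,b)$. If $j=k$, then $s'\in K_k(a)$, a contradiction. So $j=k-1$, and $b$ was promoted from level $k-2$. By induction, every number $c$ sent before $b$ satisfies $c<_{k-2}b$. This means $c<_kb<_ka$.

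The last statement follows because $c<_ka$ and $c<_{k+1}a$ are incompatible.
\end{proof}

\begin{lem}\label{Lpq}
If $p$, $q$ and $pq$ are live, then $r(p)\succ r(q)$.
\end{lem}

\begin{proof}
Let $r(p)=(k,a)$ and $r(q)=(j,b)$. Ranks increase on the last link, so $r(pq)\succ r(q)$, and we are done if no player of $q$ promotes $a$. Every player of $q$ sends $b$ ahead of $a$. By Lemma~\ref{Lrec}, the only other possibility is a single promotion, with $b<_ka$. Then $(j,b)\prec r(pq)=(k+1,a)\prec(k+1,b)$. Hence $j\le k$, and $(j,b)\preceq(k,b)\prec(k,a)$.
\end{proof}

\begin{lem}\label{Lrot}
Exactly one cyclic rotation of a nonempty word is live. It has the largest rank among all live factors of the rotations.
\end{lem}

\begin{proof}
Among these factors choose one, $f$, of largest rank, and take the rotation that starts with $f$. Its first token could be discarded only because of a live factor of rank above $r(f)$. So this rotation is live.

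If two rotations $pq$ and $qp$ were live, then $p$ and $q$ would be live by (P1). Lemma~\ref{Lpq} would give $r(p)\succ r(q)\succ r(p)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T1}]
A token returns to its origin if and only if the rotation starting there is live. By Lemma~\ref{Lrot}, there is exactly one leader.

The cost $M_n$ is the number of live cyclic factors of lengths $1,\dots,n$. There are $n$ cyclic factors of length $m$. Each has its letters in uniformly random order, so it is live with probability $1/m$ by Lemma~\ref{Lrot}. Hence $\E M_n=nH_n$.

Let $\ell_k$ be the least length of a live word of level $k$; thus $\ell_1=1$ and $\ell_2=2$. Let $k\ge2$, let $w$ be a shortest live word of level $k+1$, with first letter $a$, and let $p$ be its shortest prefix of level $k$. The last player of $w$ promotes $a$. By Lemma~\ref{Lrec}, $w$ has a live suffix of level $k-1$ whose first letter satisfies $b<_ka$. This letter is not in $p$, since otherwise Lemma~\ref{Lrec}, applied to the last player of $p$, would give $b<_{k-1}a$. Therefore $\ell_{k+1}\ge\ell_k+\ell_{k-1}$, and $\ell_k\ge\gamma^{k-1}$.

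All levels are thus at most $1+\log_\gamma n$. By (P2), each level accounts for at most $n$ messages.
\end{proof}

\begin{rem}
The ingredients of Algorithm~\ref{A} are due to Higham and Przytycka \cite{HP}; see also \cite[Chapter 3]{Sa}. They introduced the alternating orders and \emph{promotion by witness}, which is the part of rule (ii) where $s$ has level $k-1$. They use it in every other round. In the remaining rounds they promote tokens that have travelled far, and they obtain the worst case $1.271\,n\log_2n+O(n)$. Algorithm~\ref{A} uses witnesses at all levels and no distances. Fibonacci bounds of the above kind appear in \cite{Pe,HP}.

What is new in Theorem~\ref{T1} is the exact optimality of the mean. We know of no earlier algorithm with worst case $O(n\log n)$ for which this has been shown. The Chang--Roberts algorithm is known to send $O(n\log n)$ messages with probability tending to one \cite{RKS}.
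\end{rem}

\section{Extensions}\label{S2}

The mean does not depend on which records are used for promotion.

\begin{thm}\label{Tpol}
Keep rule \textup{(i)}, and replace \textup{(ii)} and \textup{(iii)} by any common deterministic rule by which a player, knowing her number and the messages received so far, sends either $(k,a)$ or $(k+1,a)$. Suppose that she promotes only when $c<_ka$ for all numbers $c$ that she has sent earlier. Then exactly one leader is elected, and the mean cost is $nH_n$.
\end{thm}

\begin{proof}
Property (P1) still holds, and ranks still increase on each link. The part of Lemma~\ref{Lrec} used in Lemma~\ref{Lpq} is now an assumption. Lemmas~\ref{Lpq} and~\ref{Lrot} and the computation of the mean use nothing else.
\end{proof}

We return to Algorithm~\ref{A}, and describe its live words completely. The first step is an analogue of the factorization into Lyndon or Hall words \cite{Re}.

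\begin{thm}\label{Tfac}
Every nonempty word has a unique factorization $w=f_1\cdots f_m$ into live words with $r(f_1)\prec\dots\prec r(f_m)$. Moreover, $\rho(w)=r(f_m)$.
\end{thm}

\begin{proof}
Removing the longest live suffix repeatedly gives such a factorization, by (P3). The inequalities are strict because the numbers are distinct.

For uniqueness we show, by induction on $m$, that in any such factorization $f_m$ is the longest live suffix. A longer live suffix $pf_m$ would satisfy $r(p)\preceq\rho(f_1\cdots f_{m-1})=r(f_{m-1})\prec r(f_m)$, contrary to Lemma~\ref{Lpq}.
\end{proof}

We call $f_1,\dots,f_m$ the \emph{components} of $w$; the empty word has none. Note that the classes $K_1(a),K_2(a),\dots$ partition the ranks whose number is not $a$.

\begin{thm}\label{Ttree}
A word $av$ with first letter $a$ is live of level $k$ if and only if the classes $K_i(a)$ that contain the rank of some component of $v$ are exactly those with $1\le i\le k-1$.
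\end{thm}

\begin{proof}
This is clear for empty $v$. Let $v=v'f$, where $f$ is the last component, and use induction. If $av'$ is not live, then neither is $av$. In this case the components of $v'$ skip a class, and so do those of $v$.

Suppose that $av'$ is live of level $k$. Then $r(f)\in K_i(a)$ for some $i\ge k-1$. The players of $f$ compare the token of $a$ with the messages $\rho(v'p)$, where $p$ runs through the nonempty prefixes of $f$. These messages are nondecreasing, lie in classes of index at least $k-1$, and end with $r(f)$.

If $i=k-1$, only rule (iii) is used, and $av$ is live of level $k$. If $i=k$, rule (ii) is used once, when the messages enter $K_k(a)$, and $av$ is live of level $k+1$. If $i>k$, then $r(f)\succ r(av')$, and $av$ is not live by Lemma~\ref{Lpq}.
\end{proof}

\section{Examples}\label{S3}

\begin{example}[Chang--Roberts]
If we never promote in Theorem~\ref{Tpol}, a word is live exactly when its first letter is the largest. This is the algorithm of \cite{CR}. Every factor of a decreasing word is then live, which causes the quadratic worst case.
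\end{example}

\begin{example}[small rings]
For Algorithm~\ref{A}, the live permutations of length at most 4 are
\[
1;\qquad 21;\qquad 312,\ 213;\qquad 4123,\ 3124,\ 2134,\ 3241,\ 3142,\ 2143.
\]
The rings $(1,2,3)$ and $(3,2,1)$ use 5 and 6 messages, with mean $11/2=3H_3$.
\end{example}

\begin{example}[the worst case]
By Theorem~\ref{Ttree}, appending to a live word of rank $(k,a)$ a live word with rank in $K_k(a)$ gives a live word of level $k+1$. Appending words of level $k-1$, we see that $\ell_k=O(\gamma^k)$.

Define $w_k$ recursively. Let $w_1$ be a letter, and let $w_{k+1}$ be a shortest live word of level $k$, with first letter $a$ such that $r(w_k)\in K_k(a)$, followed by $w_k$. Then $w_k$ has length $O(\gamma^k)$ and has live suffixes of all levels $1,\dots,k$.

Complete $w_k$ to a ring of size $n$ by an increasing run of numbers just above its last letter. Each player in the run discards the arriving token of level 1 and applies rule (iii) to the others, so she sends $k$ messages. Taking $\gamma^k\asymp n/\log n$ shows that the worst case of Algorithm~\ref{A} is $(1+o(1))\,n\log_\gamma n$. We do not know whether another algorithm with mean $nH_n$ has a smaller constant.
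\end{example}

\section{The number of rounds in the MinMax algorithm}\label{S4}

The basic algorithm of \cite{HP}, called MinMax in \cite{Sa}, is the following elimination game on the ring. In round $k$, a remaining number $a$ survives if $b<_ka$, where $b$ is the next remaining number clockwise. Let $X_n$ be the number of rounds until one number is left, with $X_1=0$.

If new numbers were drawn in each round, half of the players would survive on average, and the number of survivors would be a Markov chain. For a general class of such chains, Janson, Lavault and Louchard \cite{JLL} proved a periodic limit theorem for the number of rounds. They conjectured that it remains true for Franklin's algorithm \cite{Fr}, where the numbers are kept, with a smaller survival ratio than when they are redrawn. We prove a result of this type for MinMax.

For a nonnegative function $g$ on $[1,\infty)$, define
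\begin{equation}\label{R}
\cR g(x):=\int_1^\infty\bigl(e^{g(t)}-x\bigr)_+\frac{dt}{t^2},\qquad x\ge1 .
\end{equation}

\begin{thm}\label{T2}
The iterates under $\cR$ of the function $(e-x)_+$ converge uniformly to a fixed point $h$. The constant $\alpha:=e^{-h(1)/2}$ satisfies $2.15<1/\alpha<2.37$.

Let the arrangement be uniformly random. There is a $C^\infty$ function $F:\mathbb R\to[0,1]$, with limits $0$ at $-\infty$ and $1$ at $+\infty$, such that, as $n\to\infty$,
\begin{equation}\label{lim}
\sum_{k\in\mathbb Z}\bigl|\P(X_n\le k)-F(k-\loga n)\bigr|\to0 .
\end{equation}
Moreover, for a continuous function $\phi$ on $(0,\infty)$ with $\phi(\alpha t)=\phi(t)$,
\begin{equation}\label{mean}
\E X_n=\loga n+\phi(n)+o(1).
\end{equation}
\end{thm}

\begin{rem}
In \cite{JLL} the limit function is also shown to be monotone. We have not proved this for our $F$, nor do we prove the conjecture for Franklin's algorithm itself. The closest earlier result for retained numbers that we know of is by Kovchegov and Zaliapin \cite{KZ}. Their root-Horton law for white noise gives the exponential rate of decay of the density of iterated local extrema, that is, of Franklin's survivors.
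\end{rem}

\begin{rem}
Played round by round, MinMax uses $n$ messages per round. By \eqref{mean}, its mean cost is $n\loga n+O(n)$, which exceeds $1.15\,n\log n$ for large $n$. By Theorem~\ref{T1}, the witnesses remove the whole excess over $nH_n$.
\end{rem}

The proof of Theorem~\ref{T2} occupies the rest of the paper. Below, $c$ and $C$ denote positive constants that may change from line to line.

\subsection{Rounds and levels}

Let $L_n$ be the level of the live rotation of the ring.

\begin{lem}\label{Lrounds}
For every arrangement, $X_n=L_n-1$.
\end{lem}

\begin{proof}
Let $S_k$ be the set of numbers whose tokens reach level $k$ in Algorithm~\ref{A}. By Lemma~\ref{Lrot}, the leader belongs to every nonempty $S_k$. Let $a\in S_k$, and let $b$ be the next member of $S_k$ clockwise, with $b=a$ if $|S_k|=1$. It suffices to show that
\[
a\in S_{k+1}\iff b<_ka .
\]
This is immediate for $k=1$, so let $k\ge2$.

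Unroll the ring to a periodic line, with a copy of each token in each period. Let $a$ start at position 0 and $b$ at position $d\in[1,n]$. Let this copy of $b$ get level $k-1$ at position $m_0$ and level $k$ at position $m_1$. Thus $d\le m_0<m_1<d+n$. Let $s_m$ be the last message sent at position $m$ among the tokens with origins in $[1,m]$. For $m<n$, this is the message with which $a$ is compared there.

Tokens with origins in $[1,d)$ never reach level $k$, so (P2) gives $s_{m_1-1}=(k-1,b)$. No copy of the leader's token with positive origin is removed before position $d+n$. Hence, as in (P3),
\begin{equation}\label{sm}
s_1\preceq\dots\preceq s_{m_0}=\dots=s_{m_1-1}=(k-1,b),\qquad s_{m_1}\succeq(k,b).
\end{equation}

Suppose that $b=a$ or $a<_kb$. Then $s_m\preceq(k-1,a)$ for $m<m_1$, so $a$ does not reach level $k+1$ before position $m_1$. If $m_1\ge n$, its journey is over by then. If $m_1<n$, then $b\ne a$ and $s_{m_1}\succ(k,a)$, so it cannot pass $m_1$. Thus $a\notin S_{k+1}$.

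Suppose next that $b<_ka$, so that $(k-1,b)\in K_k(a)$, and assume that $a\notin S_{k+1}$. Since $a\in S_k$, \eqref{sm} shows that $a$ is not discarded before position $m_1$. If $m_0<n$, it is sent at $m_0$ after $(k-1,b)$, with level at most $k$, contrary to (P2). So $m_0\ge n>d$, and $a$ is the leader. But then the copy of $a$ starting at $n$ is sent ahead of $b$ at both $m_0$ and $m_1$, which are consecutive promotions of $b$. This contradicts Lemma~\ref{Lrec}.
\end{proof}

\subsection{The analysis}

Let $\xi_1,\xi_2,\dots$ be i.i.d.\ uniform on $[0,1]$. The \emph{weight} of a set $\mathcal W$ of words is $\sum_{n\ge0}z^n\P(\xi_1\cdots\xi_n\in\mathcal W)$. Let
\begin{align*}
p_k(n)&:=\P(\xi_1\cdots\xi_n\text{ is live of level }k)=\P(L_n=k)/n,\\
u_k(a)&:=\sum_{n\ge1}z^n\,\P(a\xi_2\cdots\xi_n\text{ is live of level }k),\\
T_k(z)&:=\int_0^1u_k(a)\,da=\sum_{n\ge1}p_k(n)z^n ,
\end{align*}
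where the first line uses Lemma~\ref{Lrot}.

If the live words with ranks in some set have weight $V$, then by symmetry the products of $m$ of them in increasing order of rank have weight $V^m/m!$. Theorems~\ref{Tfac} and~\ref{Ttree} and \eqref{class} therefore give, with $u_0=0$ and $u_1=z$,
\begin{equation}\label{u}
u_{k+1}(a)=u_k(a)\bigl(y_k(a)-1\bigr),\qquad
y_k(a):=\exp\int_{b<_ka}\bigl(u_{k-1}(b)+u_k(b)\bigr)\,db .
\end{equation}
These functions are entire in $z$, and they determine the law of $X_n$ for every $n$. For example, $X_5$ takes the values $1,2,3$ with probabilities $1/24$, $20/24$, $3/24$.

Let $z>0$. Then $y_k$ is strictly increasing for the order $<_k$, and it maps $[0,1]$ onto $[1,Y_k]$, where $\log Y_k=T_{k-1}+T_k$. Put $1/y_0:=0$. By \eqref{u}, $u_k+u_{k+1}=u_ky_k$ and $u_k=(u_{k-1}+u_k)(1-1/y_{k-1})$. Differentiating with respect to $a$, we obtain
\begin{equation}\label{y}
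(\log y_{k+1})'=-(1-1/y_{k-1})\,y_k' .
\end{equation}

We can now eliminate $a$. Define $h_k(x)=h_k(x;z)$ by $h_k(y_k(a))=\log y_{k+1}(a)$, and $h_k(x)=0$ for $x\ge Y_k$. For $k\ge2$,
\[
1-\frac1{y_{k-1}(a)}=\int_1^\infty\ett\bigl[e^{h_{k-1}(t)}>y_k(a)\bigr]\frac{dt}{t^2}.
\]
Integrating \eqref{y} thus gives
\begin{equation}\label{h}
h_1(x;z)=(e^z-x)_+,\qquad h_{k+1}=\cR h_k,\qquad h_k(1;z)=T_k(z)+T_{k+1}(z).
\end{equation}
By induction, $h_k(x;z)$ is nonincreasing and 1-Lipschitz in $x$, and nondecreasing and convex in $z$.

\subsection{The constant $\alpha$}

We shall see that $\cR$ has an expanding direction at its fixed point. At $z=1$, however, an extra identity turns the iteration into a contraction. Let $\theta:=11/12$, and let $\|\cdot\|$ be the supremum norm.

\begin{lem}\label{Lcrit}
For $z=1$ we have $1\le\log Y_k\le e-1<\log6$ for all $k\ge1$. There is a function $h=\cR h$ with $\|h_k(\cdot;1)-h\|\le C\theta^k$, and $1.534<h(1)\le e-1$.
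\end{lem}

\begin{proof}
Let $q_0=1$, $q_1(a)=a$, and $q_{k+1}=y_k(1-q_k)$ for $k\ge1$. We claim that
\begin{equation}\label{q}
q_k'=q_{k-1}(\log y_k)',\qquad k\ge1 .
\end{equation}
This holds for $k=1$ because $z=1$. If it holds for $k$, then $q_k/y_{k-1}=1-q_{k-1}$ and \eqref{y} give
\[
q_{k+1}'=(1-q_k-q_{k-1})y_k'=-q_k(1-1/y_{k-1})y_k'=q_k(\log y_{k+1})' .
\]
By induction, $q_k$ equals 0 at the endpoint where $y_k=1$, equals 1 at the other endpoint, and is strictly monotone.

We may therefore define $\psi_k$ and $J_k$ on $[0,1]$ by $q_{k+1}=\psi_k(q_k)$ and $\log y_k=q_k+J_k(q_k)$. Each $\psi_k$ is a decreasing bijection of $[0,1]$. By \eqref{q}, $x+J_{k+1}(x)=\int_0^xds/\psi_k^{-1}(s)$. Since $1/\psi_k^{-1}(s)=1+\int_0^1\ett[\psi_k(t)<s]\,t^{-2}dt$, we obtain
\begin{equation}\label{J}
J_1=0,\qquad\psi_k(x)=(1-x)e^{x+J_k(x)},\qquad J_{k+1}(x)=\int_0^1\bigl(x-\psi_k(t)\bigr)_+\frac{dt}{t^2}.
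\end{equation}
This recursion reverses order, and $J_k\ge0=J_1$. Hence $J_k\le J_2$ for all $k$, and $J_k\ge J_3$ for $k\ge2$. Since $\log Y_k=1+J_k(1)$ and $\log Y_2=e-1$, the bounds on $Y_k$ follow, and
\[
\psi_1(t)\le\psi_k(t)\le\bar\psi(t):=\min\{1,6(1-t)\}.
\]

Let $\delta_k:=\sup_{0<x\le1}|J_{k+1}(x)-J_k(x)|/x^2$. Write $x=\psi_1(1-v)=ve^{1-v}$ with $0<v\le1$. Only $t>1-v$ contributes to the integral in \eqref{J}. In particular $J_2(x)\le xv/(1-v)\le2x^2$ for $x\le1/2$, so $\delta_1<\infty$. By the mean value theorem,
\begin{equation}\label{dpsi}
|\psi_{k+1}(t)-\psi_k(t)|\le\delta_k\,t^2\,\bar\psi(t),
\end{equation}
and therefore
\[
\frac{|J_{k+2}(x)-J_{k+1}(x)|}{x^2}\le\delta_kQ(v),\qquad Q(v):=\frac{e^{2v-2}}{v^2}\int_{1-v}^1\bar\psi(t)\,dt .
\]
For $v\le1/3$ the integral is at most $3v^2$, so $Q(v)\le3e^{-4/3}<\theta$. For $v\ge1/3$ it equals $v-1/12$, and
\[
(\log Q)'(v)=\frac{2(v-1/4)(v-1/3)}{v(v-1/12)}\ge0,
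\]
so $Q(v)\le Q(1)=\theta$. Thus $\delta_{k+1}\le\theta\delta_k$.

By \eqref{J}, the graph of $h_k$ over $(1,Y_k]$ consists of the points
\[
\Bigl(e^{x+J_k(x)},\ \frac{\psi_k(x)}x-\int_x^1\psi_k(t)\frac{dt}{t^2}\Bigr),\qquad 0<x\le1 .
\]
When $k$ is replaced by $k+1$, the first coordinate changes by at most $6\delta_k$. The second changes by at most $\delta_k$, by \eqref{dpsi}. The functions are 1-Lipschitz and vanish further to the right, so $\|h_{k+1}-h_k\|\le7\delta_k$. This proves the convergence, and $h=\cR h$ by continuity. Finally,
\[
e-1\ge h(1)\ge1+J_3(1)=h_2(1;1)=\int_1^e(e^{e-t}-1)\frac{dt}{t^2}=1.5342\ldots\qedhere
\]
\end{proof}

This proves the first paragraph of Theorem~\ref{T2}. From now on we write $R:=1/\alpha$.

\subsection{Tail estimates}

By Lemma~\ref{Lcrit}, $T_k(1)+T_{k+1}(1)=2\log R+O(\theta^k)$. Hence
\[
W_k:=\exp\bigl(T_1(1)+\dots+T_k(1)\bigr)\asymp R^k,\qquad k\ge0 .
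\]
Let $\beta_k$ be the probability that the first token reaches level $k$ on the infinite path $\xi_1\xi_2\cdots$.

\begin{lem}\label{Ltail}
For $k,n\ge1$ we have $\beta_k\le CR^{-k}$, $\sum_m\P(L_m\le k)\le CR^k$, and
\begin{equation}\label{tails}
\P(L_n\ge k)\le CnR^{-k},\qquad\P(L_n\le k)\le CR^k/n .
\end{equation}
\end{lem}

\begin{proof}
Let $\pi_k(m)$ be the probability that $\xi_1\cdots\xi_m$ has no live factor of level above $k$. By Theorem~\ref{Tfac},
\begin{equation}\label{pi}
\sum_{m\ge0}\pi_k(m)z^m=\exp\bigl(T_1(z)+\dots+T_k(z)\bigr).
\end{equation}

Suppose that the tokens starting at positions $i<j$ both reach level $k\ge3$. We claim that the first has level at least $k-1$ before position $j$. Otherwise its promotions to levels $k-1$ and $k$ both occur at positions $\ge j$. By Lemma~\ref{Lrec}, the second token is discarded no later than at the second of these positions. It has thus been sent earlier with level $k$, on a link where the first token has lower level. This contradicts (P2).

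For $m\ge0$, consider the event that $\xi_1\cdots\xi_m$ has no live factor of level above $k-2$ and that the token starting at $m+1$ reaches level $k$. By the claim, these events are disjoint. By independence, they have probabilities $\pi_{k-2}(m)\beta_k$. So $W_{k-2}\beta_k\le1$. This bounds $\beta_k$, and also $\P(L_n\ge k)\le n\beta_k$.

Next, $\pi_k(i+j)\le\pi_k(i)\pi_k(j)$, so $\sum_mm\pi_k(m)\le W_k^2$. The logarithmic derivative of \eqref{pi} at $z=1$ now gives $\sum_m\P(L_m\le k)\le W_k$. Finally, $\P(L_m\le k)/m$ is the probability that $\xi_1\cdots\xi_m$ is live of level at most $k$, which is nonincreasing in $m$ by (P1). The first $n$ terms of the last sum therefore add up to at least $\frac{n+1}2\P(L_n\le k)$.
\end{proof}

\subsection{The scaling limit}

\begin{lem}\label{Lscale}
For every $\sigma\ge0$, the sequence $h_k(1;e^{-\sigma R^{-k}})$ converges as $k\to\infty$.
\end{lem}

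\begin{proof}
The case $\sigma=0$ is in Lemma~\ref{Lcrit}. For $0<z\le1$, the functions $h_k(\cdot;z)$ take values in $[0,\log6]$ and vanish on $[6,\infty)$, so we work in $C[1,6]$.

\smallskip\emph{Step 1: linearization.}
Let $Y:=e^{h(1)}$. Since $h=\cR h$, the function $h$ vanishes on $[Y,6]$. Since it is 1-Lipschitz,
\begin{equation}\label{slope}
-h'(x)=\int_1^6\ett[h(t)>\log x]\frac{dt}{t^2}\ge c(Y-x),\qquad1<x<Y .
\end{equation}
Define the positive linear operator
\[
\Lambda g(x):=\int_1^Y\ett\bigl[e^{h(t)}>x\bigr]e^{h(t)}g(t)\frac{dt}{t^2}.
\]
The indicator selects an initial interval of $[1,Y]$, which shrinks continuously as $x$ grows. Thus $\Lambda$ is compact, by the Arzel\`a--Ascoli theorem.

Call a function with values in $[0,\log6]$ \emph{$\varepsilon$-near} if it is within $\varepsilon$ of $h$ and vanishes to the right of $Y+\varepsilon$. If $g$ and $\tilde g$ are $\varepsilon$-near, then
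\begin{equation}\label{lin}
\|\cR g-\cR\tilde g-\Lambda(g-\tilde g)\|\le C\sqrt\varepsilon\,\|g-\tilde g\| .
\end{equation}
Indeed, with $g_\tau=\tau g+(1-\tau)\tilde g$,
\[
(e^g-x)_+-(e^{\tilde g}-x)_+=(g-\tilde g)\int_0^1\ett[e^{g_\tau}>x]\,e^{g_\tau}\,d\tau .
\]
This gives \eqref{lin} at once if $\varepsilon\ge1$. For $\varepsilon<1$, the range $t>Y$ contributes $O(\varepsilon)\|g-\tilde g\|$, and $|e^{g_\tau}-e^h|\le6\varepsilon$. On $[1,Y]$, the indicators for $g_\tau$ and $h$ differ only where $|h(t)-\log x|\le\varepsilon$. By \eqref{slope}, this set has length $O(\sqrt\varepsilon)$.

\smallskip\emph{Step 2: the spectrum.}
If $g\ge0$, then $\Lambda g$ is nonincreasing. If $g\ge0$ is itself nonincreasing, its weighted average over an initial interval is at least that over $[1,Y]$. Hence, for such $g$,
\begin{equation}\label{cone}
\frac{\|\Lambda g\|}{\|\Lambda1\|}\,\Lambda1\le\Lambda g\le\|g\|\,\Lambda1 .
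\end{equation}
So $\Lambda^2g$ lies between two positive multiples of $\Lambda1$, for every nonzero $g\ge0$ in $C[1,Y]$.

We use Krasnosel'skii's form of the Perron--Frobenius theorem \cite[Chapter 2]{Kr}. Suppose that a compact positive operator on $C[1,Y]$ has a power which maps each nonzero $g\ge0$ between two positive multiples of one fixed nonzero nonnegative function. Then its spectral radius is a positive, algebraically simple eigenvalue, and all other eigenvalues have smaller modulus.

Let $\lambda$ be this eigenvalue for $\Lambda$. Then $\lambda^{-m}\Lambda^m$ converges in operator norm. The same holds on $C[1,6]$, since $\Lambda g$ depends only on $g|_{[1,Y]}$ and vanishes on $[Y,6]$.

\smallskip\emph{Step 3: $\lambda=R$.}
Put $A:=\Lambda/R$ and, for $0<z<1$,
\[
d_j(z):=\frac{h_j(\cdot;1)-h_j(\cdot;z)}{(1-z)R^j}.
\]
By \eqref{R} and \eqref{h}, this is a nonnegative, nonincreasing function of $x$. Thus
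\[
\|d_j(z)\|=R^{-j}\sum_n\bigl(p_j(n)+p_{j+1}(n)\bigr)\frac{1-z^n}{1-z}\le C,
\]
by Lemma~\ref{Ltail}. The numbers $p_j(n)+p_{j+1}(n)$ have sum at least 1, and each is at most $\beta_j\le CR^{-j}$. Hence also $\lim_{z\uparrow1}\|d_j(z)\|\ge c$, uniformly in $j$.

By the upper bound and Lemma~\ref{Lcrit}, both $h_j(\cdot;1)$ and $h_j(\cdot;z)$ are $\varepsilon$-near with $\varepsilon=C(\theta^j+(1-z)R^j)$. So \eqref{lin} yields
\begin{equation}\label{d}
\|d_{j+1}(z)-Ad_j(z)\|\le C\bigl(\theta^{j/2}+((1-z)R^j)^{1/2}\bigr).
\end{equation}
Fix $m\ge1$, take $j$ large, and then take $z$ close to 1. By \eqref{d}, both $\|Ad_j(z)\|$ and $\|A^md_j(z)\|$ lie between positive constants independent of $m$. By \eqref{cone}, $cA^m1\le A^md_j(z)\le CA^m1$. Therefore $\|A^m\|=\|A^m1\|\asymp1$. It follows that $\lambda=R$, and that $A^m$ converges in norm.

\smallskip\emph{Step 4: convergence.}
Fix $\sigma>0$ and let $z_k:=e^{-\sigma R^{-k}}$; constants may now depend on $\sigma$. Iterating \eqref{d}, we get, for $1\le i<k-m$,
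\[
\|d_{k-m}(z_k)-A^{k-m-i}d_i(z_k)\|\le C(\theta^{i/2}+R^{-m/2}).
\]
By convexity in $z$, $d_i(z)$ converges pointwise as $z\uparrow1$. It is bounded, so $Ad_i(z)$ converges in norm. Hence $A^{k-m-i}d_i(z_k)$ converges as $k\to\infty$, for fixed $i$ and $m$. As $i$ is arbitrary,
\begin{equation}\label{cauchy}
\limsup_{k,l\to\infty}\|d_{k-m}(z_k)-d_{l-m}(z_l)\|\le CR^{-m/2}.
\end{equation}

Let $\Delta_i:=R^i\bigl(h_{k-i}(\cdot;z_k)-h_{l-i}(\cdot;z_l)\bigr)$ for $0\le i\le m$. Since $(1-z_k)R^k\to\sigma$, Lemma~\ref{Lcrit} and \eqref{cauchy} give $\limsup\|\Delta_m\|\le CR^{-m/2}$. For large $k$ and $l$, both functions in $\Delta_i$ are $CR^{-i}$-near, and so
\[
\|\Delta_{i-1}-A\Delta_i\|\le CR^{-i/2}\|\Delta_i\|,\qquad1\le i\le m .
\]
The operator $A$ has norm at most 1 for the equivalent norm $\sup_{j\ge0}\|A^jg\|$. Consequently
\[
\|\Delta_0\|\le C\prod_{i\ge1}(1+CR^{-i/2})\,\|\Delta_m\|\le C\|\Delta_m\|,
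\]
with $C$ independent of $m$. Letting $m\to\infty$, we see that $h_k(\cdot;z_k)$ is a Cauchy sequence.
\end{proof}

\subsection{Periodicities}

\begin{proof}[End of the proof of Theorem~\ref{T2}]
Let $\nu_k$ be the measure with mass $p_k(n)+p_{k+1}(n)$ at $nR^{-k}$, for $n\ge1$. These measures have bounded total masses and first moments, by Lemmas~\ref{Lcrit} and~\ref{Ltail}. Their Laplace transforms converge, by \eqref{h} and Lemma~\ref{Lscale}. So $\nu_k$ converges weakly to a finite measure $\nu$.

We strengthen this to a local limit theorem. Let $z=e^{\mathrm i\omega}$ with $0<|\omega|\le\pi$, and let $j\ge2$. The exponent in the definition \eqref{u} of $y_j(a)$ equals $\E\sum_{n\in N}z^n$, where $N$ is the set of $n$ such that $\xi_1\cdots\xi_n$ is live with rank in $K_j(a)$. By (P1), $N$ is an interval of integers. It is nonempty with probability at most $\beta_{j-1}$, and $\E|N|\le\log6$. The exponent therefore has modulus at most $\min\{\log6,\,2\beta_{j-1}/|1-z|\}$, which gives
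\[
|y_j(a)-1|\le\frac C{1+R^j|\omega|}.
\]
By \eqref{u}, $u_k=u_{k-m}\prod_{j=k-m}^{k-1}(y_j-1)$, and $\int_0^1|u_{k-m}|\le T_{k-m}(1)\le\log 6$. Hence, for each fixed $m$ and all $k\ge m+2$,
\[
|T_k(e^{\mathrm i\omega})|\le C_m(1+R^k|\omega|)^{-m}.
\]
It follows that $\nu$ has a density $\chi$ with bounded derivatives of all orders. By Fourier inversion and dominated convergence,
\begin{equation}\label{local}
\sup_n\bigl|R^k\bigl(p_k(n)+p_{k+1}(n)\bigr)-\chi(nR^{-k})\bigr|\to0\qquad\text{as }k\to\infty .
\end{equation}

Define the $C^\infty$ functions
\[
G(t):=\sum_{i\ge0}tR^{-2i}\chi(tR^{-2i}),\qquad F(x):=1-G(R^{-x-2}).
\]
Using \eqref{local} for $k,k+2,k+4,\dots$ and summing, we get $\P(L_n\ge k)=G(nR^{-k})+o(1)$ as $k\to\infty$, uniformly for bounded $nR^{-k}$. By Lemma~\ref{Lrounds},
\[
\P(X_n\le k)=1-\P(L_n\ge k+2)=F(k-\log_Rn)+o(1),
\]
uniformly for bounded $|k-\log_Rn|$. Taking $n=\lfloor R^{k-x}\rfloor$ and $k\to\infty$, we see that $0\le F\le1$, and by \eqref{tails} that
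\[
F(x)\le CR^x,\qquad1-F(x)\le CR^{-x}.
\]
By these bounds and \eqref{tails}, the terms in \eqref{lim} with $|k-\log_Rn|>B$ have sum $O(R^{-B})$, uniformly in $n$. This proves \eqref{lim}.

Finally, $\E X_n=\sum_{k\in\mathbb Z}\bigl(\ett[k\ge0]-\P(X_n\le k)\bigr)$. So \eqref{mean} holds with
\[
\phi(t):=\sum_{k\in\mathbb Z}\bigl(\ett[k\ge0]-F(k-\log_Rt)\bigr)-\log_Rt .
\]
The series converges locally uniformly, and it increases by 1 when $t$ is replaced by $Rt$. Hence $\phi$ is continuous and $\phi(\alpha t)=\phi(t)$.
\end{proof}

\end{document}
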